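# Randomized Thresholding: Exact Sparsity vs. Expansivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-thresholding is the standard way to enforce an $\ell_0$ constraint, and its expansivity makes it delicate to combine with zeroth-order (ZO) gradient estimates. Known expansivity bounds compare the output with a fixed sparse vector. Between two arbitrary inputs, hard-thresholding admits no finite bound, and every deterministic substitute loses a factor of order $\sqrt k$. We show that randomization removes this loss. We construct a random operator that always returns a $k$-sparse vector, leaves $k$-sparse vectors unchanged, and is Lipschitz in mean square with an absolute constant. The same holds for matrices of rank $k$, with no spectral gap. We also determine, up to logarithms, the best constant for the $p$-th moment that is valid for all $k$: it is $p$ for sparse vectors, but only $p^{1/4}$ for low-rank matrices. As an application, we give a ZO method with feasible iterates that is a mean-square contraction on well-conditioned problems.

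## 1 Introduction

Many problems in sparse learning take the form
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi f_\xi(x)\quad\text{s.t.}\quad\|x\|_0\le k.\tag{1}$$
The usual solver follows each gradient step with the hard-thresholding operator $H_k$, which keeps the $k$ largest coordinates. De Vazelhes et al. [1] brought this scheme to black-box objectives with their SZOHT algorithm. Their analysis centres on a conflict: $H_k$ is expansive, so it amplifies the error of the ZO gradient. Later work reduces the variance of that gradient [5] and removes the resulting system error [6].

The expansivity in [1] is *anchored*. It bounds $\|H_k(x)-x^*\|/\|x-x^*\|$ for a sparse $x^*$. This quantity is known exactly for $H_k$ [2], and other operators have been compared by anchored criteria [3, 4]. Projections onto convex sets have a stronger property: they control the distance between the images of *any* two points. That property makes an iteration a contraction and makes its output stable under changes of the data. Hard-thresholding is discontinuous, and the support-stability analysis of Yuan and Li [7] accordingly assumes a gap between the $k$-th and $(k+1)$-th magnitudes at every step. This leads to our question.

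> *Can an exact sparsity constraint be enforced with bounded expansivity between all pairs of inputs?*

Deterministically it cannot. A topological argument, of a kind familiar from nonlinear approximation [13], forces a loss of order $\sqrt k$. But a ZO method is already randomized, so it is natural to let the thresholding step be random too.

Existing uses of randomness do not settle the question. Kumabe and Yoshida [8] perturb weights before a combinatorial selection and obtain Lipschitz bounds in expected $\ell_1$ distance. Such a selection jumps with probability proportional to the input distance, so it is not Lipschitz in mean square. Average-sensitivity bounds for low-rank approximation [9] concern the deletion of a random data point. The random partitions of Lee and Naor [10] apply to general sets, with constants that grow with the dimension.

We answer the question positively, for sparsity and for rank. Table 1 summarizes the results.

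**Table 1.** Expansivity between arbitrary inputs, in mean square ($\gamma_2$) and in $p$-th moment ($\gamma_p$). See (2) for the definition.

| Operator | Constraint | $\gamma_2$ | $\gamma_p$ |
|---|---|---|---|
| Hard-thresholding, truncated SVD | sparsity, rank | $\infty$ | $\infty$ |
| Soft-thresholding at fixed sparsity [3] | sparsity, rank | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |
| **This paper** | sparsity | $O(1)$ | $O(p)$ |
| Lower bound, $k\ge e^p$ | sparsity | $\Omega(1)$ | $\Omega(p/\log^2p)$ |
| **This paper** | rank | $O(1)$ | $O(p^{1/4})$ |
| Lower bound, $k\ge\sqrt p$ | rank | $\Omega(1)$ | $\Omega((p/\log p)^{1/4})$ |

**Contributions.**

1. We give, to our knowledge, the first operators enforcing exact sparsity or exact rank whose mean-square Lipschitz constant depends neither on $k$ nor on the dimension.
2. We determine the growth of the best constant with the moment $p$, up to logarithmic factors. The two constraints have different exponents.
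3. We use the operator in a variant of SZOHT. For restricted condition numbers below an absolute constant, two runs contract towards each other, with no gap assumption and no relaxation of $k$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_{(m)}$ for the Euclidean norm of the $m$ largest coordinates of $x$ in magnitude. For a random scalar, vector or matrix $Z$, let $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$. Throughout, $p\ge2$ and $k\ge1$, and $c,C$ are positive absolute constants.

Let $\mathcal S$ be either the set $\Sigma_k\subset\mathbb R^d$ of $k$-sparse vectors or the set $\mathcal M_k\subset\mathbb R^{d_1\times d_2}$ of matrices of rank at most $k$, where $d,d_1,d_2>k$.

**Definition 1.** A *thresholding operator* onto $\mathcal S$ is a map $T$, depending measurably on its input and on a random seed, which for every seed takes values in $\mathcal S$ and is the identity on $\mathcal S$. Its *$p$-expansivity* is
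$$\gamma_p(T)=\sup_{x\ne y}\frac{[T(x)-T(y)]_p}{\|x-y\|},\tag{2}$$
where the same seed is used at $x$ and at $y$.

**Remark 1.** Taking $y\in\mathcal S$ in (2) gives an anchored bound. Taking $y$ nearest to $x$ shows that $T$ is a near-best approximation:
$$[T(x)-x]_p\le(\gamma_p(T)+1)\operatorname{dist}(x,\mathcal S).\tag{3}$$

The next two assumptions are used only for the ZO method.

**Assumption 1 (restricted strong convexity and smoothness).** We have $6k\le d$, and whenever $\|x-y\|_0\le6k$,
$$\tfrac\nu2\|x-y\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|x-y\|^2.$$
We write $\kappa=L/\nu$.

**Assumption 2 (smooth samples).** Each $\nabla f_\xi$ is $\bar L$-Lipschitz, and $\nabla f_\xi(x)$ has mean $\nabla f(x)$ and a finite second moment.

## 3 Algorithm

Our operator is a soft-thresholding with a random, input-dependent threshold. To treat both constraints together, let $\mathcal H$ be the space of diagonal $n\times n$ matrices (for sparsity) or of symmetric $n\times n$ matrices (for rank). Scalar functions act on $\mathcal H$ through the eigenvalues.

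### 3.1 Random selectors

The difficult inputs have many coordinates of comparable size, of which only a few should be removed. A selector makes this choice smoothly. Its input is a matrix $A\in\mathcal H$ with $0\preceq A\preceq I$, which records how eligible each direction is for removal. Let $\Pi_A$ be the orthogonal projector onto the range of $A$, and $\Pi_A^1$ the one onto $\ker(A-I)$.

**Definition 2.** A random map $A\mapsto K(A)\in\mathcal H$ is an *$(r,\alpha)$-selector* if, for all inputs $A,B$:

- **(S1)** $0\preceq K(A)\preceq2\Pi_A$ for every seed;
- **(S2)** for every seed, either $K(A)\succeq\Pi^1_A$, or $K(A)\succeq\Pi$ for some orthogonal projector $\Pi$ of rank $r$;
- **(S3)** $[K(A)]_p\le6\sqrt r$;
- **(S4)** $[K(A)-K(B)]_p\le\alpha\|A-B\|$.

**Diagonal selector.** This is a smoothed form of priority sampling [11]. Let $A=\operatorname{diag}(a)$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Set
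$$\ell_i=\Big(1+\log\frac{a_i^{2p}}{U_i}\Big)_+,\qquad\theta=\max\Big\{1,\ \frac1r\sum_{j=r+1}^{2r}\ell_{(j)}\Big\},\qquad K(A)_{ii}=\min\{1,(\ell_i-\theta+1)_+\}.\tag{4}$$
Here $\ell_{(j)}$ is the $j$-th largest score. Lists are padded with zeros when they are too short.

**Symmetric selector.** This is a smoothed form of the Gaussian range finder [12]. Let $G$ be an $n\times2r$ standard Gaussian matrix. When $\|A\|^2>4r$, put $Y=AG$ and
$$s(Y)^2=\frac1r\sum_{j=r+1}^{2r}\sigma_j(Y)^2,\qquad P(A)=\psi\Big(\frac{(YY^\top)^{1/2}}{s(Y)}\Big),\qquad\psi(t)=\min\{t,1\}.$$
The $\sigma_j$ are the singular values in decreasing order, and we set $P(A)=\Pi_A$ if $s(Y)=0$. Define
$$K(A)=2(1-h(A))A+2h(A)P(A),\qquad h(A)=\min\{1,(\|A\|/\sqrt r-2)_+\}.\tag{5}$$
The second term is absent when $h(A)=0$.

**Proposition 1** (Proof in Appendix C).

(a) *For every integer $r\ge p$, (4) is an $(r,17p)$-selector on diagonal matrices.*

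(b) *For every multiple $r$ of $4$ with $r^2\ge8p$, (5) is an $(r,Cp^{1/4})$-selector on symmetric matrices.*

### 3.2 The thresholding operator

We combine selectors over dyadic scales, as is done with random partitions in [10]. Let $r_0=\lceil p\rceil$ in the diagonal case and $r_0=4\lceil\sqrt p\rceil$ in the symmetric case. For each multiple $r$ of $r_0$, let $K_r$ be the selector of Proposition 1.

Let $\beta$ be the continuous function that vanishes outside $(1/2,4)$, equals $1$ on $[1,2]$, and is linear on the two remaining intervals. Let $\zeta(t)=\min\{1,(2-t)_+\}$. For $X\in\mathcal H$ with eigenvalues $x_1\ge\dots\ge x_n$, and for $j\in\mathbb Z$, put
$$D(X)^2=\sum_{i>k}(x_i)_+^2,\qquad A_j(X)=\beta(X/2^j),\qquad m_j(X)^2=\sum_i\big(\min\{x_i,2^j-x_i\}\big)_+^2 .$$
Thus $D$ measures the violation of the constraint, $A_j$ picks out the eigenvalues near $2^j$, and $m_j$ measures the mass below them. For integers $j\le b$ let
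$$V_{b,j}(X)=2^{j+2}K_{r_04^{b-j+2}}\big(A_j(X)\big).$$
The threshold is
$$\Lambda(X)=\sum_{b\in\mathbb Z}\beta\Big(\frac{D(X)}{2^b}\Big)\Lambda_b(X),\qquad\Lambda_b(X)=\sum_{j\le b}\zeta\Big(\frac{m_j(X)}{2^{b+1}}\Big)V_{b,j}(X).\tag{6}$$
Only finitely many terms are nonzero. Each scale has a budget large enough to repair the whole violation. The factor $\zeta$ switches a scale off once the lower scales hold enough mass to do so.

For a vector $x$, take $X=\operatorname{diag}(|x|)$ and define
$$T(x)_i=\operatorname{sign}(x_i)\big(|x_i|-\Lambda(X)_{ii}\big)_+.\tag{7}$$
For a matrix $Z$, take the dilation $X=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ and define
$$T(Z)=2\times\text{the upper right block of }\big(X-\Lambda(X)\big)_+.\tag{8}$$

### 3.3 Zeroth-order iteration

The error of a ZO gradient is spread over all $d$ coordinates, so we discard most of them before applying $T$. Let $S(z)$ be the soft-thresholding of $z$ at the level $\lambda(z)=\big(\frac1k\sum_{j=k+1}^{2k}|z|_{(j)}^2\big)^{1/2}$.

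> **Algorithm 1.** *Input:* $x^0\in\Sigma_k$, number of directions $q$, smoothing radius $\mu$.
>
> For $t=0,1,\dots$:
> 1. Draw independent samples $\xi_1,\dots,\xi_q$, directions $u_1,\dots,u_q$ uniform on the unit sphere, and a fresh seed for the operator (7) with $p=2$.
> 2. Compute $\hat g=\frac d{q\mu}\sum_{i=1}^q\big(f_{\xi_i}(x^t+\mu u_i)-f_{\xi_i}(x^t)\big)u_i$.
> 3. Set $x^{t+1}=T\big(S(x^t-\hat g/L)\big)$.

The estimator is the full-support one of [1], except that each direction has its own sample.

## 4 Expansivity and convergence analysis

**Theorem 1** (Proof in Appendix D.1). *For every $p\ge2$, every $k$ and all dimensions:*

(a) *(7) is a thresholding operator onto $\Sigma_k$ with $\gamma_p(T)\le Cp$;*

(b) *(8) is a thresholding operator onto $\mathcal M_k$ with $\gamma_p(T)\le Cp^{1/4}$.*

*In particular, for $p=2$ both satisfy $\mathbb E\|T(x)-T(y)\|^2\le C\|x-y\|^2$ for all $x,y$.*

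Randomness is necessary, and neither exponent can be lowered.

**Theorem 2** (Proof in Appendix D.2). *Let $T$ be any thresholding operator.*

(a) *If $T$ is deterministic, its Lipschitz constant is at least $c\sqrt k$.*

(b) *If $\mathcal S=\mathcal M_k$, then $\gamma_p(T)\ge c\min\{\sqrt k,\ (p/\log p)^{1/4}\}$.*

(c) *If $\mathcal S=\Sigma_k$ and $k\ge e^p$, then $\gamma_p(T)\ge c\,p/\log^2p$.*

Part (a) is an elementary topological bound, included for contrast.

**Remark 2 (The two exponents).** For matrices, the sketch $AG$ degenerates only on a set of codimension at least of order $r^2$. Hence $r\approx\sqrt p$ controls $p$ moments, and removing $r$ directions costs $\sqrt r$. For vectors, the removed directions must be coordinate axes. An operator that erases one coordinate must then shrink slightly larger ones too, and those may be far more numerous. This counting obstruction gives part (c).

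**Corollary 1** (Proof in Appendix D.3). *The operators of Theorem 1 have the following properties.*

(a) *Rounding ($p=2$). If $\hat x,\hat y$ are random and independent of the seed, and $x^*\in\mathcal S$, then*
$$[T(\hat x)-x^*]_2\le C[\hat x-x^*]_2,\qquad[T(\hat x)-T(\hat y)]_2\le C[\hat x-\hat y]_2.$$

(b) *Finite sets. Fix $N\ge3$ points and $\delta\in(0,1)$, and take $p=2\log(N/\delta)$. With probability at least $1-\delta$, no pairwise distance grows by a factor of more than $C\log(N/\delta)$ for vectors, or $C\log^{1/4}(N/\delta)$ for matrices.*

(c) *Extension ($p=2$). If $\varphi$ is a $1$-Lipschitz map from $\mathcal S$ to any Banach space, then $x\mapsto\mathbb E\varphi(T(x))$ is a $C$-Lipschitz extension of $\varphi$ to the whole space.*

By (a), the output of any stable solver, such as one for a convex relaxation of (1), can be made feasible at a constant cost in accuracy and stability. This holds for every condition number.

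### 4.1 Contraction of the zeroth-order iteration

Let $\gamma$ be an absolute constant with $\gamma\ge3\gamma_2(T)$ for the operator in Algorithm 1. Put $\varepsilon=8\sqrt{k\log(ed/k)/q}$.

**Theorem 3** (Proof in Appendix D.4). *Let $f$ satisfy Assumptions 1 and 2, and let $\tilde f=\mathbb E\tilde f_\xi$ satisfy Assumption 2. Suppose that*
$$\kappa\le1+\frac1{4\gamma},\qquad q\ge1024\,\gamma^2(\bar L/L)^2\,k\log(ed/k).$$
*Run Algorithm 1 on $f$ and on $\tilde f$ with the same parameters and randomness, producing $x^t$ and $y^t$. Let $\mathcal Y$ be a fixed set that contains every $y^t$, and put*
$$\Delta=\sup_{y\in\mathcal Y}\|\nabla f(y)-\nabla\tilde f(y)\|_{(4k)},\qquad\sigma=\sup_{y\in\mathcal Y}[\nabla f_\xi(y)-\nabla\tilde f_\xi(y)]_2.$$
*Then all iterates are $k$-sparse, and*
$$[x^t-y^t]_2\le2^{-t}\|x^0-y^0\|+\frac{2\gamma}L\big(\Delta+\varepsilon\sigma+d\bar L\mu\big).$$

**Remark 3 (Convergence).** Take $\tilde f_\xi=0$ and $y^0=x^*\in\Sigma_k$. Then $y^t=x^*$ for all $t$, and we obtain linear convergence up to a system error governed by the gradients at $x^*$, as in [1]. We do not claim a better query complexity. The dimension-free count in [1] applies a fixed-support error bound to a support that depends on the random directions. We bound the error uniformly over supports, which costs the logarithm.

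**Remark 4 (Stability).** Suppose $f$ is an average of $N$ terms, and one term is changed so that its gradient moves by at most $g_0$. Then $\Delta\le g_0/N$ and $\sigma\le g_0/\sqrt N$. The coefficient of $\Delta$ does not depend on $k$.

No deterministic solver with $k$-sparse output that recovers $k$-sparse minimizers has this property, even with exact gradients and $\kappa=1$. On the objectives $\frac12\|x-z\|^2$ its output is a deterministic thresholding of $z$, so Theorem 2(a) forces a coefficient of order $\sqrt k$.

## 5 Conclusion

Exact sparsity and exact rank can both be enforced with constant mean-square expansivity between arbitrary inputs. For higher moments, the best constants valid for all $k$ are $p^{1+o(1)}$ and $p^{1/4+o(1)}$ respectively. Our absolute constants are large, so the range of $\kappa$ in Theorem 3 is narrow, and we have not tested the operators numerically. The best value of $\gamma_2$ and the logarithmic gaps between Theorems 1 and 2 remain open.

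# Supplementary material

## A Notations and standard facts

For a symmetric $X$ and an interval $J$, let $E_J(X)$ be the span of the eigenvectors with eigenvalue in $J$. Let $X_J$ be $X$ with all other eigenvalues set to zero. The *bands* are $I_j=(2^{j-1},2^{j+2})$. Each real number lies in at most three bands, and the range of $A_j(X)$ is $E_{I_j}(X)$.

If $(x_i,u_i)$ and $(y_l,v_l)$ are orthonormal eigensystems of $X$ and $Y$, then for any scalar function $\phi$,
$$\|\phi(X)-\phi(Y)\|^2=\sum_{i,l}\big(\phi(x_i)-\phi(y_l)\big)^2\langle u_i,v_l\rangle^2.\tag{9}$$
So scalar functions keep their Lipschitz constants on symmetric matrices. In particular, $m_j$ and $X\mapsto X_+$ are $1$-Lipschitz. So is $D$, by the Hoffman–Wielandt inequality. Applying (9) to dilations with $\phi=|\cdot|$ gives
$$\|(YY^\top)^{1/2}-(Y'Y'^\top)^{1/2}\|\le\sqrt2\,\|Y-Y'\|.\tag{10}$$

The product formulas for chi-square moments give
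$$[\chi^2_m]_t\le m+2t\quad(t\ge1),\qquad\mathbb E(\chi^2_m)^{-t}\le(m-2t)^{-t}\quad(t\in\mathbb N,\ 2t<m).\tag{11}$$

## B Auxiliary lemmas

**Lemma B.1.** *Let $X,Y$ be symmetric.*

(a) $\sum_j4^j\|A_j(X)-A_j(Y)\|^2\le24\|X-Y\|^2$.

(b) *If $W_j,W_j'$ are random symmetric matrices with ranges in $E_{I_j}(X)$ and $E_{I_j}(Y)$ respectively, then $[\sum_j(W_j-W'_j)]_p^2\le6\sum_j[W_j-W'_j]_p^2$.*

*Proof.* For each pair $(i,l)$, at most six bands contain $x_i$ or $y_l$. Part (a) now follows from (9), since $\beta$ is $2$-Lipschitz.

For (b), the entry $\langle u_i,(W_j-W_j')v_l\rangle$ vanishes unless $I_j$ is one of those bands. Cauchy–Schwarz on each entry gives $\|\sum_j(W_j-W_j')\|^2\le6\sum_j\|W_j-W_j'\|^2$. Apply the triangle inequality in $L^{p/2}$. ∎

**Lemma B.2.** *Let $r$ be a multiple of $4$ with $r^2\ge8p$. If $0\preceq A\preceq I$ and $\|A\|^2\ge3r$, then $[s(AG)^{-2}]_p\le26/r$.*

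*Proof.* We have $r\,s(AG)^2=\Phi(A^2)$, where
$$\Phi(W)=\min\{\operatorname{tr}(O^\top G^\top WGO):O\in\mathbb R^{2r\times r},\ O^\top O=I\}.$$
The function $\Phi$ is concave and monotone. The matrix $3rA^2/\|A\|^2\preceq A^2$ has eigenvalues in $[0,1]$ summing to $3r$. It is therefore a convex combination $\sum_lc_lQ_l$ of orthogonal projectors of rank $3r$, and $1/\Phi(A^2)\le\sum_lc_l/\Phi(Q_l)$. By the triangle inequality and rotation invariance, it suffices to bound $[s(\Gamma)^{-2}]_p$ for a $3r\times2r$ standard Gaussian matrix $\Gamma$.

Apply the AM–GM inequality to the $r$ largest and to the $r$ smallest squared singular values. This gives $\det(\Gamma^\top\Gamma)\le(\|\Gamma\|^2/r)^r\,s(\Gamma)^{2r}$, that is,
$$s(\Gamma)^{-2}\le\frac{\|\Gamma\|^2}r\,\det(\Gamma^\top\Gamma)^{-1/r}.$$
By Gram–Schmidt, the determinant is a product of independent $\chi^2_m$ variables, $m=r+1,\dots,3r$. Using (11) with $t=r/4$ gives $\mathbb E\det(\Gamma^\top\Gamma)^{-r/4}\le(2/r)^{r^2/2}$. Hence
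$$[\det(\Gamma^\top\Gamma)^{-1/r}]_{r^2/4}\le4/r^2.$$
Also $[\|\Gamma\|^2]_{r^2/4}\le6.5r^2$ by (11). Since $2p\le r^2/4$, Cauchy–Schwarz finishes the proof. ∎

**Lemma B.3.** *Let $n\ge2$. Let $(\mathcal E,\mathcal S)$ be $(\mathbb R^n,\Sigma_{n-1})$ or $(\mathbb R^{n\times n},\mathcal M_{n-1})$, and put $m=\dim\mathcal E$. There is a set $\mathcal X\subset\mathcal E$ of at most $2(3n)^m$ points, meeting $\mathcal S$, such that every map $\mathcal X\to\mathcal S$ that fixes $\mathcal X\cap\mathcal S$ pointwise has Lipschitz constant greater than $\sqrt n/4-1$.*

*Proof.* Take a $(1/n)$-net of the unit ball with at most $(3n)^m$ points. For each net point add a nearest point of $\mathcal S$, which is at distance at most $1/\sqrt n$. This defines $\mathcal X$.

Suppose such a map has Lipschitz constant $a\le\sqrt n/4-1$. By Kirszbraun's theorem it extends to an $a$-Lipschitz map $F:\mathcal E\to\mathcal E$. Every $x$ in the ball is within $2/\sqrt n$ of a fixed point of $F$, so $\|F(x)-x\|\le1/2$.

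Let $w$ be the multiple of the all-ones vector, or of the identity matrix, with norm $1/2$. The continuous map $x\mapsto w+x-F(x)$ sends the ball to itself. Brouwer's theorem gives an $x$ in the ball with $F(x)=w$. But $\operatorname{dist}(F(x),\mathcal S)\le a/n<1/(2\sqrt n)=\operatorname{dist}(w,\mathcal S)$, a contradiction. ∎

**Lemma B.4.** *Let $v_1,\dots,v_q\in\mathbb R^d$ be i.i.d. with mean $v$. Let $u_1,\dots,u_q$ be i.i.d. uniform on the sphere and independent of the $v_i$. For $m\le d$, the error $w=\frac dq\sum_i\langle v_i,u_i\rangle u_i-v$ satisfies*
$$[\|w\|_{(m)}]_2\le4\sqrt{m\log(ed/m)/q}\;[v_1]_2.$$

*Proof.* A standard Gaussian vector $g_i$ with direction $u_i$ has $\mathbb E[g_ig_i^\top\mid u_i]=d\,u_iu_i^\top$. By Jensen's inequality we may replace $d\,u_iu_i^\top$ by $g_ig_i^\top$.

Let $\bar v_i=v_i/\|v_i\|$, or a fixed unit vector if $v_i=0$. Write $g_i=t_i\bar v_i+g_i^\perp$ with $g_i^\perp\perp\bar v_i$. Then
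$$\langle v_i,g_i\rangle g_i=t_i^2v_i+\|v_i\|t_ig_i^\perp.$$
The average of the first terms differs from $v$ by at most $\sqrt{3/q}\,[v_1]_2$ in root mean square.

In the second terms, Jensen's inequality lets us complete $g_i^\perp$ to a standard Gaussian vector independent of $(v_i,t_i)$. Their average then has the law of $q^{-1}(\sum_i\|v_i\|^2t_i^2)^{1/2}g$, with $g$ an independent standard Gaussian vector. The scalar factor has root mean square $[v_1]_2/\sqrt q$. Finally, by convexity,
$$\exp\Big(\frac{\mathbb E\|g\|_{(m)}^2}{4m}\Big)\le\frac1m\sum_{j=1}^d\mathbb Ee^{g_j^2/4}=\frac{\sqrt2\,d}m.$$
Adding the two contributions proves the lemma. ∎

## C Proof of Proposition 1

### C.1 Diagonal selector

**(S1) and (S2).** The entries of $K(A)$ lie in $[0,1]$. If $a_i=0$ then $\ell_i=0$, so $K(A)_{ii}=0$ because $\theta\ge1$. This gives (S1).

If $\theta=1$, every $i$ with $a_i=1$ has $\ell_i\ge1$ and so $K(A)_{ii}=1$. If $\theta>1$, then $\theta\le\ell_{(r)}$, so at least $r$ entries equal $1$. This gives (S2).

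**(S3).** Let $M(a)=\#\{i:\ell_i>\theta-1\}$ be the number of nonzero entries. For $u\ge1$ we have $\Pr(\ell_i>u)=e^{1-u}a_i^{2p}$, and
$$\Pr(\ell_i>u-1)\le e\Pr(\ell_i>u).\tag{12}$$
Fix a set $R$ of $r$ indices. Let $\theta_R$ be the maximum of $1$ and the $2r$-th largest score outside $R$. Then $\theta_R\le\theta$, and $\theta_R$ is independent of the scores in $R$. By (12),
$$\Pr(\ell_i>\theta-1\ \forall i\in R)\le\Pr(\ell_i>\theta_R-1\ \forall i\in R)\le e^r\Pr(\ell_i>\theta_R\ \forall i\in R).$$
On the last event, $R$ lies among the indices of the $3r$ largest scores, however ties are broken. Summing over $R$ gives
$$\mathbb E\binom{M(a)}r\le e^r\binom{3r}r.$$
Hence $\mathbb E(M(a)-r)_+^r\le(3er)^r$. Since $p\le r$,
$$[M(a)]_p\le r+3er\le10r.\tag{13}$$
Now (S3) follows from $\|K(A)\|^2\le M(a)$.

**(S4).** Let $B=\operatorname{diag}(b)$. If $b_i\le a_i$, then
$$\ell_i(a)-\ell_i(b)=\int_{b_i}^{a_i}\frac{2p}t\,\mathbf 1\{U_i<et^{2p}\}\,dt.$$
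The integrand has $L^{2p}$ norm at most $2pe^{1/(2p)}\le3p$. By Minkowski's inequality and symmetry, $[\ell_i(a)-\ell_i(b)]_{2p}\le3p|a_i-b_i|$. The triangle inequality in $L^p$, applied to the sum of squares, gives
$$[\ell(a)-\ell(b)]_{2p}\le3p\|a-b\|.$$

Sorting is non-expansive, so $|\theta(a)-\theta(b)|\le\|\ell(a)-\ell(b)\|/\sqrt r$. The matrix $K(A)-K(B)$ has at most $M(a)+M(b)$ nonzero entries. Therefore
$$\|K(A)-K(B)\|\le\Big(1+\sqrt{\frac{M(a)+M(b)}r}\Big)\|\ell(a)-\ell(b)\|.$$
Cauchy–Schwarz and (13) give (S4) with $\alpha=(1+\sqrt{20})\,3p\le17p$. ∎

### C.2 Symmetric selector

**(S1) to (S3).** Suppose $h(A)>0$, so that $\|A\|^2>4r$. We have $0\preceq P(A)\preceq\Pi_A$. If $s(Y)>0$, then $\sigma_r(Y)\ge s(Y)$, so $P(A)$ has at least $r$ eigenvalues equal to $1$. The same holds if $s(Y)=0$, because $A$ has rank greater than $4r$.

Property (S1) follows, since also $0\preceq A\preceq\Pi_A$. For (S2), note that $K(A)\succeq A\succeq\Pi_A^1$ when $h(A)\le1/2$, and $K(A)\succeq P(A)$ otherwise.

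By Lemma B.2, $s(AG)>0$ almost surely, and then $\|P(A)\|\le\sqrt{2r}$. Moreover $\|A\|<3\sqrt r$ whenever $h(A)<1$. This gives (S3).

**(S4).** First suppose $h(A),h(B)>0$. Write $Y=AG$, $Y'=BG$, $s=s(Y)$ and $s'=s(Y')$. The number $\sqrt r\,s(Y)$ is the distance from $Y$ to the matrices of rank at most $r$, so $\sqrt r\,|s-s'|\le\|Y-Y'\|$. Also $|\psi(t/s)-\psi(t/s')|\le|s-s'|/s$ for all $t\ge0$. By (9) and (10), and since $Y'$ has rank at most $2r$,
$$\|P(A)-P(B)\|\le\frac{\sqrt2\,\|Y-Y'\|}s+\frac{\sqrt{2r}\,|s-s'|}s\le\frac{2\sqrt2\,\|(A-B)G\|}s.$$

The variable $\|(A-B)G\|^2$ is a combination of $\chi^2_{2r}$ variables with nonnegative weights summing to $\|A-B\|^2$. By (11), $[(A-B)G]_{2p}\le\sqrt{2r+2p}\,\|A-B\|$. Cauchy–Schwarz and Lemma B.2 now give
$$[P(A)-P(B)]_p\le21\sqrt{1+p/r}\,\|A-B\|\le Cp^{1/4}\|A-B\|.\tag{14}$$

For general $A,B$, assume $h(A)\ge h(B)$ and put $\delta=h(A)-h(B)\le\|A-B\|/\sqrt r$. Then
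$$\tfrac12\big(K(A)-K(B)\big)=(1-h(A))(A-B)-\delta B+\delta P(A)+h(B)\big(P(A)-P(B)\big).$$
If $\delta>0$, then $h(B)<1$ and so $\|B\|<3\sqrt r$. The first three terms therefore have total norm at most $(4+\sqrt2)\|A-B\|$ almost surely. The last term is absent or is bounded by (14). ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 1

We prove three properties of the threshold $\Lambda\succeq0$ in (6):

1. $\Lambda(X)=0$ if $D(X)=0$.
2. For every seed, $X-\Lambda(X)$ has at most $k$ positive eigenvalues.
3. $[\Lambda(X)-\Lambda(Y)]_p\le C(\sqrt{r_0}+\alpha)\|X-Y\|$, with $\alpha$ from Proposition 1.

Property 1 holds because $\beta(0)=0$.

**Property 2.** We may assume $D=D(X)>0$, so that $0<x_{k+1}\le D$. Choose $b$ with $2^b\le D<2^{b+1}$, and let $\mathcal J=\{j:2^j\le x_{k+1}\}$.

Every $j\in\mathcal J$ satisfies $j\le b$. It also satisfies $m_j(X)\le D$, because only eigenvalues in $(0,2^j)$ contribute to $m_j$, and these have index greater than $k$. So both weights of $V_{b,j}$ in (6) equal $1$, and
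$$\Lambda(X)\succeq\sum_{j\in\mathcal J}V_{b,j}(X).$$

Call $j$ *full* if the first alternative of (S2) holds for the selector in $V_{b,j}(X)$. In that case $V_{b,j}(X)\succeq X_{[2^j,2^{j+1})}$. All sufficiently negative $j$ are full, since $A_j(X)=0$ for them.

If every $j\in\mathcal J$ is full, then $X-\Lambda(X)\preceq X_{(x_{k+1},\infty)}$, which has rank at most $k$.

Otherwise, let $j$ be the least index in $\mathcal J$ that is not full. By (S1) and (S2), there is a projector $\Pi$ of rank $r\ge4^{b-j+2}$, with range in $E_{I_j}(X)$, such that $\Lambda(X)\succeq X_{(0,2^j)}+2^{j+2}\Pi$. Hence
$$X-\Lambda(X)\preceq X_{(2^{j-1},\infty)}-2^{j+2}\Pi.$$
The right side has its range in $E_{(2^{j-1},\infty)}(X)$, a subspace of dimension at most
$$k+D^2/4^{j-1}\le k+4^{b-j+2}\le k+r.$$
Its quadratic form is negative on the range of $\Pi$, which is an $r$-dimensional part of that subspace. So it has at most $k$ positive eigenvalues, and so does $X-\Lambda(X)$.

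**Property 3.** Fix $b$ and put $c_j(X)=\zeta(m_j(X)/2^{b+1})$. We first show that for every $X$,
$$\sum_{j\le b:\ c_j(X)>0}[V_{b,j}(X)]_p^2\le Cr_04^b.\tag{15}$$

Let $J$ be the largest index in this sum, so that $m_J(X)<2^{b+2}$. By (S3), each of the at most three terms with $j\ge J-2$ is at most $4^{j+2}\cdot36r_04^{b-j+2}=36\cdot4^4r_04^b$. For $j\le J-3$, (S1) gives
$$\|V_{b,j}(X)\|^2\le4^{j+3}\,\#\{i:x_i\in I_j\}\le256\sum_{x_i\in I_j}x_i^2.$$
These eigenvalues lie below $2^{J-1}$, so each contributes its full square to $m_J(X)^2$. Each lies in at most three bands. The terms with $j\le J-3$ thus sum to at most $768\,m_J(X)^2$, which proves (15).

By (15) and Lemma B.1(b) with $W_j'=0$,
$$[\Lambda_b(X)]_p\le C\sqrt{r_0}\,2^b.\tag{16}$$

Next, suppose $c_j(X)\ge c_j(Y)$, and write
$$c_j(X)V_{b,j}(X)-c_j(Y)V_{b,j}(Y)=\big(c_j(X)-c_j(Y)\big)V_{b,j}(X)+c_j(Y)\big(V_{b,j}(X)-V_{b,j}(Y)\big).$$
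The first term vanishes unless $c_j(X)>0$, and its coefficient is at most $2^{-b-1}\|X-Y\|$. By (S4), the second has $L^p$ norm at most $2^{j+2}\alpha\|A_j(X)-A_j(Y)\|$. If $c_j(X)<c_j(Y)$, exchange the roles of $X$ and $Y$.

Sum the squares over $j$, using (15) at both $X$ and $Y$ for the first terms and Lemma B.1(a) for the second. Lemma B.1(b) then gives
$$[\Lambda_b(X)-\Lambda_b(Y)]_p\le C(\sqrt{r_0}+\alpha)\|X-Y\|.\tag{17}$$

The weight $\beta(D(X)/2^b)$ lies in $[0,1]$ and is $2^{1-b}$-Lipschitz. By (16) and (17), each term of the outer sum in (6) satisfies a bound of the form (17). At most six of these terms are nonzero at $X$ or at $Y$. Property 3 follows.

**Vectors.** Properties 1 and 2 show that (7) is a thresholding operator. Scalar soft-thresholding is $1$-Lipschitz in its argument and in its threshold, and $x\mapsto|x|$ is $1$-Lipschitz. So $\gamma_p(T)\le1+C(\sqrt{r_0}+\alpha)\le Cp$.

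**Matrices.** By Property 2, $(X-\Lambda(X))_+$ has rank at most $k$, and so does each of its blocks.

The positive eigenvalues of the dilation $X$ are the nonzero singular values of $Z$. If $Z\in\mathcal M_k$, then $D(X)=0$ and $\Lambda(X)=0$. Since $2X_+=X+|X|$ and $|X|$ is block diagonal, we get $T(Z)=Z$.

Dilation, the positive part and the extraction of a block all have absolute Lipschitz constants. So $\gamma_p(T)\le C(1+\sqrt{r_0}+\alpha)\le Cp^{1/4}$. ∎

### D.2 Proof of Theorem 2

Restrict the input to the first $k+1$ coordinates, or to the leading $(k+1)\times(k+1)$ block, and project the output onto the same space. This gives a thresholding operator whose expansivity is no larger. We may therefore assume that all dimensions equal $k+1$. We may also assume that $\gamma_p=\gamma_p(T)$ is finite. Note that $\gamma_p\ge1$.

**(a)** Apply Lemma B.3 with $n=k+1$. The Lipschitz constant is at least $\max\{1,\sqrt{k+1}/4-1\}$.

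**(b)** For bounded $p$ the claim follows from $\gamma_p\ge1$. Otherwise, let $n$ be the largest integer with $2\le n\le k+1$ and $n^2\log(6n)\le p$. Let $\mathcal X\subset\mathbb R^{n\times n}$ be the set from Lemma B.3, so that $|\mathcal X|\le e^p$.

For $t>0$, embed $X\in\mathcal X$ as $X^{(t)}=\operatorname{diag}(tI_{k+1-n},X)$. The sum over pairs of the $p$-th powers of the expansion ratios has mean at most $|\mathcal X|^2\gamma_p^p$. So for some seed, depending on $t$, the map $T$ is $e^2\gamma_p$-Lipschitz on the embedded set.

This map fixes $X^{(t)}$ whenever $X$ is singular. Hence $T(X^{(t)})-X^{(t)}$ is bounded independently of $t$, for every $X\in\mathcal X$. The matrix $T(X^{(t)})$ is singular, so for large $t$ the Schur complement of its upper left block is singular. That complement differs from the lower right block by $O(1/t)$. (If $n=k+1$, the lower right block is the whole matrix.)

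Let $t\to\infty$ along a subsequence. The lower right blocks converge to an $e^2\gamma_p$-Lipschitz map $\mathcal X\to\mathcal M_{n-1}$ that fixes the singular points. Lemma B.3 gives $e^2\gamma_p>\sqrt n/4-1$. Together with $\gamma_p\ge1$ this yields $\gamma_p\ge c\sqrt n$, which proves (b).

**(c)** Conjugate $T$ by an independent uniformly random permutation of the coordinates. The bound $\gamma_p$ still holds, and now $T(\tau x)$ has the law of $\tau T(x)$ for every permutation $\tau$. Put
$$h=\frac1{8\gamma_p},\qquad B=\lceil64\gamma_p^2\rceil,\qquad t_j=(1+h)^j.$$
Let $J$ be the least integer with $t_J\ge4\gamma_p$, and let $N=\sum_{j=0}^JB^j$. Then
$$\log N\le C\gamma_p\log^2(2\gamma_p).$$
It suffices to show that $N>e^p/4$, since this gives $\gamma_p\log^2(2\gamma_p)\ge cp$.

Suppose instead that $N\le e^p/4$, so that $N\le k+1$. Let $x$ have $B^j$ coordinates equal to $t_j$ for each $0\le j<J$, and all remaining coordinates equal to $t_J$. There are at least $B^J$ of the latter. Since $\operatorname{dist}(x,\Sigma_k)=1$, (3) gives
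$$\mathbb E\|T(x)-x\|^2\le4\gamma_p^2.\tag{18}$$

Let $\pi_j$ be the probability that a given coordinate of value $t_j$ is zero in $T(x)$. For $j<J$, take indices $i,i'$ with $x_i=t_j$ and $x_{i'}=t_{j+1}$, and let $x'$ be $x$ with these two entries swapped. By symmetry, $T(x')_{i'}=0$ with probability $\pi_j$. By Markov's inequality, outside an event of probability at most $e^{-p}$,
$$\|T(x)-T(x')\|\le e\gamma_p\sqrt2\,ht_j<t_j/2.$$
So $|T(x)_{i'}-x_{i'}|\ge1/2$ with probability at least $\pi_j-e^{-p}$.

Sum this over $B^{j+1}$ choices of $i'$ and over $j$. By (18),
$$\frac14\sum_{j<J}B^{j+1}(\pi_j-e^{-p})\le4\gamma_p^2,\qquad\text{so}\qquad\sum_{j<J}B^j\pi_j\le\frac{16\gamma_p^2}B+Ne^{-p}\le\frac12.$$
Thus a coordinate of value below $t_J$ is erased with probability at most $1/2$. By (18), a coordinate of value $t_J$ is erased with probability at most $4\gamma_p^2/t_J^2\le1/4$. With probability at least $1/4$, all $k+1$ coordinates of $T(x)$ are nonzero. This contradicts $T(x)\in\Sigma_k$. ∎

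### D.3 Proof of Corollary 1

For (a), condition on $(\hat x,\hat y)$, apply Theorem 1, and use $T(x^*)=x^*$.

For (b), a given distance grows by more than $e\gamma_p$ with probability at most $e^{-p}$, and $N^2e^{-p}\le\delta$.

For (c), the expectation exists because $[T(x)]_2\le C\|x\|$. It equals $\varphi(x)$ on $\mathcal S$, and $\|\mathbb E\varphi(T(x))-\mathbb E\varphi(T(y))\|\le[T(x)-T(y)]_2$. ∎

### D.4 Proof of Theorem 3

**Thresholding step.** Given $z$ and $z'$, let $F$ be the union of their sets of $2k$ largest coordinates. Since $\lambda(z)\ge|z|_{(2k)}$, both $S(z)$ and $S(z')$ are supported in $F$. Both levels are unchanged when the coordinates outside $F$ are set to zero, so $|\lambda(z)-\lambda(z')|\le\|(z-z')_F\|/\sqrt k$. Therefore
$$\|S(z)-S(z')\|\le\|(z-z')_F\|+\sqrt{4k}\,|\lambda(z)-\lambda(z')|\le3\|z-z'\|_{(4k)}.$$
By Theorem 1,
$$[T(S(z))-T(S(z'))]_2\le\gamma\|z-z'\|_{(4k)}.\tag{19}$$

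**Gradient step.** Condition on $x=x^t$ and $y=y^t$, and let $z,z'$ be the two points before thresholding. Put $v_i=\nabla f_{\xi_i}(x)-\nabla\tilde f_{\xi_i}(y)$, and define $v$ and $w$ as in Lemma B.4. By Assumption 2, replacing finite differences by directional derivatives changes each estimator by at most $d\bar L\mu/2$. Hence
$$\|z-z'\|_{(4k)}\le\|x-y-v/L\|_{(4k)}+\frac{\|w\|_{(4k)}+d\bar L\mu}L.$$

By Assumption 1, the function $\frac12\|\cdot\|^2-f/L$ is convex and $(1-1/\kappa)$-smooth on every coordinate subspace of dimension at most $6k$. Its gradient within such a subspace is therefore $(1-1/\kappa)$-Lipschitz. Any $4k$ coordinates fit in such a subspace together with the supports of $x$ and $y$. So
$$\|x-y-v/L\|_{(4k)}\le(1-1/\kappa)\|x-y\|+\Delta/L.$$
Lemma B.4 with $m=4k$ gives $[\|w\|_{(4k)}]_2\le\varepsilon(\bar L\|x-y\|+\sigma)$.

**Recursion.** The seed of $T$ is independent of $(z,z')$, so (19) applies. Removing the conditioning, we obtain
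$$[x^{t+1}-y^{t+1}]_2\le\gamma\Big(1-\frac1\kappa+\frac{\varepsilon\bar L}L\Big)[x^t-y^t]_2+\frac\gamma L\big(\Delta+\varepsilon\sigma+d\bar L\mu\big).$$
The hypotheses give $1-1/\kappa\le1/(4\gamma)$ and $\varepsilon\bar L/L\le1/(4\gamma)$. The first coefficient is thus at most $1/2$, and summing the geometric series completes the proof. ∎
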